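# HOW MANY WILDCARD ROWS DOES A HORN FORMULA NEED?

Claude

*Autonomous unpublished manuscript*

> ABSTRACT: Wild's Horn $n$-algorithm writes the model set of a Horn formula as a disjoint union of $\{0,1,2,n\}$-valued rows. We show that a total of $h$ implications and negative clauses never yields more than $\mathrm{Bell}(h+1)$ rows, whatever the number $w$ of variables, and that some formulae have no shorter representation. For $h\to\infty$ and $w/h\to\infty$ we determine the worst-case length of a shortest representation up to a factor $e^{o(h)}$. If moreover $w\le\binom h2$, it is $((2+o(1))w/(eh))^{h/2}$, against $((1+o(1))w/h)^h$ without the wildcard $n$. When $h$ is unrestricted, the wildcard lowers the worst case by a factor of at most $2+o(1)$.

## 1. Introduction

We begin with three negative clauses on seven variables. The subscript of each variable lists the clauses in which it occurs:

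$$(\bar v_1\vee\bar v_{12}\vee\bar v_{13}\vee\bar v_{123})\wedge(\bar v_2\vee\bar v_{12}\vee\bar v_{23}\vee\bar v_{123})\wedge(\bar v_3\vee\bar v_{13}\vee\bar v_{23}\vee\bar v_{123}).$$

The Horn $n$-algorithm of Wild [W1] turns this formula into Table 1. An entry 2 may be replaced by 0 or 1, and the entries $n$ of a row may be replaced by any bits that are not all 1.

| $v_1$ | $v_2$ | $v_3$ | $v_{12}$ | $v_{13}$ | $v_{23}$ | $v_{123}$ | models | partition |
|:-:|:-:|:-:|:-:|:-:|:-:|:-:|:-:|:-:|
| 2 | 2 | 2 | 2 | 2 | 2 | 0 | 64 | 123 |
| 2 | 2 | $n$ | 0 | $n$ | $n$ | 1 | 28 | 12/3 |
| 2 | $n$ | 2 | 1 | 0 | $n$ | 1 | 12 | 13/2 |
| 0 | 2 | 2 | 1 | 1 | 0 | 1 | 4 | 1/23 |
| 0 | 0 | 0 | 1 | 1 | 1 | 1 | 1 | 1/2/3 |

Table 1

Thus $N=109$ models fit into $R=5$ disjoint rows. In the second row the zero takes care of clauses 1 and 2, and the wildcard takes care of clause 3. Each row groups the clauses in such a way, and each of the five partitions of $\{1,2,3\}$ occurs once.

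The number $R$ governs the size of the output and the time needed to count models. In [W1, Section 7], and again in [W2], the only bound offered for it is $R\le N$. We ask how many rows a Horn formula with $h$ constraints and $w$ variables can need, and how close the algorithm comes to that number. Let $\rho(h,w)$ be the length of a shortest table for the worst such formula. The Bell number $\mathrm{Bell}(h)$ counts the partitions of an $h$-set. Our answers are these.

(i) The algorithm always has $R\le\mathrm{Bell}(h+1)$, and $\rho(h,w)=\mathrm{Bell}(h+1)$ for $w\ge 2^h+h-1$. As a function of $h$, its worst case is therefore exactly optimal.

(ii) If $h\to\infty$ and $w/h\to\infty$, then $\rho(h,w)=e^{o(h)}\Lambda(h,w)$ for an explicit function $\Lambda$. The bound is reached by first branching on the variables that occur in many premises. Without this step the algorithm can exceed $\rho(h,w)$ by a factor $1.1^h$, but by no more than $e^{h+o(h)}$.

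(iii) The maximum of $\rho(h,w)$ over all $h$ lies between $\frac12\binom w{\lfloor w/2\rfloor}$ and $(1+o(1))\binom w{\lfloor w/2\rfloor}$. The upper bound needs no wildcard $n$.

Section 2 recalls the algorithm and attaches a partition to each of its final rows. Section 3 proves (i) and a counterpart for arbitrary CNFs. Section 4 states the asymptotic formula and evaluates it for polynomially many variables. Sections 5 and 6 prove it, and Section 7 completes (ii). Section 8 proves (iii). Section 9 relates the results to earlier work and says what is left open.

## 2. Rows, runs and labels

Put $[h]:=\{1,\dots,h\}$. We identify truth assignments with subsets $X$ of a $w$-set $W$. Such a set satisfies the *negative clause* $A^*$ if $A\not\subseteq X$. It satisfies the *implication* $A\to B$ if $A\not\subseteq X$ or $B\subseteq X$. In both cases $A$ is the *premise*.

A *Horn $h$-formula* $\varphi$ is a list $C_1,\dots,C_h$ of such *constraints*, with premises $A_1,\dots,A_h$. Repetitions and empty premises are allowed. Its family of models is $\mathrm{Mod}(\varphi)$. The *type* of a variable $v$ is the set $\{i\in[h]:v\in A_i\}$.

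A *row* is given by pairwise disjoint sets $U,b_1,\dots,b_t\subseteq W$, where the *bubbles* $b_j$ are nonempty:

$$(U;b_1,\dots,b_t):=\{X\subseteq W:\ U\subseteq X\text{ and }b_j\not\subseteq X\text{ for all }j\}.\tag{1}$$

These are the $\{0,1,2,n\}$-valued rows of [W1], except that we count each zero as a bubble of size one. If all bubbles have size one, we speak of a *$\{0,1,2\}$-row*.

A *table* of $\varphi$ is a partition of $\mathrm{Mod}(\varphi)$ into rows. Let $\rho(\varphi)$ be the least number of rows in a table, and let $\rho(h,w)$ be its maximum over all Horn $h$-formulae on $w$ variables. Fixing the value of a variable turns a row into a row or into the empty family. Hence it cannot increase $\rho(\varphi)$, and $\rho(h,w)$ is nondecreasing in $w$.

To *impose* a constraint with premise $A$ on a row $r=(U;b_1,\dots,b_t)$, put
$$a_j:=A\cap b_j\quad(1\le j\le t),\qquad a_{t+1}:=A\setminus(U\cup b_1\cup\dots\cup b_t).$$
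Sort the sets $X\in r$ with $A\not\subseteq X$ by the least $j$ such that $a_j\not\subseteq X$. The class belonging to $j\in[t+1]$ is

$$r_j=(U\cup a_1\cup\dots\cup a_{j-1};\ b_1\setminus A,\dots,b_{j-1}\setminus A,\ a_j,\ b_{j+1},\dots,b_t).\tag{2}$$

For an implication $A\to B$ there is one more class:
$$r_0=(U\cup A\cup B;\ b_1\setminus(A\cup B),\dots,b_t\setminus(A\cup B)).$$
A class is empty exactly when one of the sets after the semicolon is empty. The nonempty classes are the *sons* of $r$. They partition the members of $r$ that satisfy the constraint. If $B\subseteq U$, one may instead take $r_0:=r$ as the only son.

A *run* is a tree of rows with root $2^W$. At each node we choose a constraint not yet imposed on the path to it, list the bubbles in any order, and form the sons. The nodes at depth $h$ are the *final rows*. They form a table, and $R$ denotes their number.

The seven cases in [W1, Section 5] describe such a run. In particular, a row is kept unchanged there when $A$ contains a bubble, which is what (2) gives if that bubble is listed first. The feasibility tests of [W1] only discard rows. So upper bounds for all runs apply to the Horn $n$-algorithm.

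Follow the path from the root to a final row. Bubbles shrink along it, but they never vanish, and only a son $r_{t+1}$ has a new one. Suppose that the path takes the son $r_j$ when $C_i$ is imposed. If $j=0$, put $i$ into a set $I$. Otherwise assign $i$ to the bubble $a_j$. The indices assigned to the successive versions of one bubble form a *block*, and the blocks form a partition $\pi$ of $[h]\setminus I$. We call $(I,\pi)$ the *label* of the final row.

**(3)** *Distinct final rows of a run have distinct labels. Each $i\in I$ is the index of an implication, and each block is contained in the type of a variable.*

*Proof.* Let two paths separate at the row $r$, on which $C_i$ is imposed. Both have assigned the earlier indices to the bubbles of $r$ in the same way, and each of these bubbles has received an index. The label shows whether $i$ lies in $I$, and if not, which earlier indices share its block. This identifies the son taken, so the labels differ. The claim about $I$ holds by definition. The final bubble of a block $P$ is a nonempty subset of $\bigcap_{i\in P}A_i$, which gives the last claim. ∎

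## 3. The number of rows in terms of $h$

Partitions also bound every table from below. Let $\mathcal T$ be a family of nonempty subsets of $[h]$, and let $J\subseteq[h]$. Take variables $v_P$ for $P\in\mathcal T$ and $y_i$ for $i\in J$, and put $A_i:=\{v_P:i\in P\}$. The formula $\varphi(\mathcal T,J)$ consists of $A_i\to\{y_i\}$ for $i\in J$ and $A_i^*$ for $i\notin J$.

**(4)** *Write the model set of $\varphi(\mathcal T,J)$ as a union of rows, disjoint or not. Then there are at least as many rows as pairs $(I,\pi)$, where $I\subseteq J$ and $\pi$ is a partition of $[h]\setminus I$ into members of $\mathcal T$.*

*Proof.* Each pair gives a model
$$X:=\{v_P:P\in\mathcal T\setminus\pi\}\cup\{y_i:i\in I\}.$$
Let $r=(U;b_1,\dots,b_t)$ be a row of models that contains $X$. We show that $r$ determines the pair.

If $i\in I$, then $A_i\subseteq X$, so $A_i$ contains no bubble. If $i\notin I$, then $A_i$ does contain a bubble. Otherwise $U\cup A_i$ would lie in $r$. But this set violates $C_i$, because for $i\in J$ we have $y_i\notin X\supseteq U$. Hence $r$ determines $I$.

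Let $i\in P\in\pi$. Then $A_i\setminus X=\{v_P\}$, so each bubble inside $A_i$ contains $v_P$. Bubbles being disjoint, there is exactly one such bubble, and it is the same for all $i\in P$. It does not lie inside $A_{i'}$ for $i'\notin P$, because $v_P\notin A_{i'}$. Hence $r$ determines $\pi$. ∎

> **Theorem 1:** Let $\varphi$ consist of $p$ implications and $h-p$ negative clauses.
>
> (a) Every run on $\varphi$ has
> $$R\le\sum_{i=0}^p\binom pi\,\mathrm{Bell}(h-i).$$
> This bound is $\mathrm{Bell}(h)$ for $p=0$, and it increases to $\mathrm{Bell}(h+1)$ for $p=h$.
>
> (b) For all $p\le h$ there is such a formula on $2^h-1+p$ variables whose model set is not a union of fewer rows, even if they may overlap.
>
> (c) If $p=0$, then $\rho(\varphi)=\mathrm{Bell}(h)$ if and only if every nonempty subset of $[h]$ is the type of a variable.

*Proof.* The sum counts the pairs $(I,\pi)$ in which $I$ consists of indices of implications. So (a) follows from (3). For $p=h$ these pairs correspond to the partitions of $\{0,1,\dots,h\}$, with $I\cup\{0\}$ as the block of 0. For (b), apply (4) with $|J|=p$ and with $\mathcal T$ the family of all nonempty subsets of $[h]$.

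If all types occur in (c), keep one variable of each nonempty type and fix the others to 1. The result is the formula from (b).

Conversely, suppose that $P\ne\emptyset$ is not a type. Start a run with a constraint $C_i$ such that $i\in P$, and always list the oldest bubble first. When $C_j$ is imposed, this bubble $b$ becomes $b\cap A_j$ if $j$ is assigned to it, and $b\setminus A_j$ otherwise. In a final row with the block $P$, it would thus consist of variables of type $P$. So no label has the block $P$, and $R<\mathrm{Bell}(h)$. ∎

In particular Table 1 is a shortest table. By complementing all models, the case $p=0$ carries over to the algorithm for hypergraph transversals in [W2].

### 3.1 Arbitrary CNFs

For general CNFs, [W1, Section 9.4] proposes rows that also use the dual wildcard $\mathsf{ee\cdots e}$, which demands at least one 1. Such a row consists of some fixed entries and some clauses on pairwise disjoint sets of the other variables. Each of these clauses is purely negative or purely positive. We again call them bubbles, and view clauses as sets of literals. Let ${h\brace j}$ be the number of partitions of $[h]$ into $j$ blocks.

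> **Theorem 2:** The model set of a CNF with $h$ clauses is a disjoint union of at most $\sum_j{h\brace j}2^j$ rows with entries $0,1,2,n,\mathsf e$. For each $h$ some CNF needs that many, even if the rows may overlap.

For $h=1,2,3,4$ the bound is $2,6,22,94$.

*Proof.* We impose a clause $C$ on a row with at most $t$ bubbles. If $C$ is a tautology or is satisfied by the fixed entries, keep the row. Otherwise drop from $C$ the literals fixed to false, both now and after each of the following steps. Empty rows are discarded. While some bubble $b$ shares a variable with $C$, do one of two things.

- If $\ell\in C$ and $\bar\ell\in b$ for some literal $\ell$, split off the son in which $\ell$ is true and $b$ has lost $\bar\ell$. Continue with $\ell$ false and $b$ removed.
- If there is no such literal, split off the son in which $b$ is replaced by $b\cap C$. Continue with the literals of $b\cap C$ false and $b$ replaced by $b\setminus C$.

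Each bubble is treated at most once. This gives at most $t$ sons, each with at most $t$ bubbles. Let $C^-$ and $C^+$ be the negative and positive parts of what remains of $C$. One further son gets the new bubble $C^-$. Another has all literals of $C^-$ false and gets the new bubble $C^+$.

Hence $h$ clauses turn the row into at most $f(h,t)$ rows, where
$$f(0,t)=1,\qquad f(h,t)=t\,f(h-1,t)+2f(h-1,t+1).$$
Here we use that $f$ is nondecreasing in $t$. The recursion counts the ways to put $h$ points, one after another, into $t$ given blocks or into new blocks, each new block receiving one of two colours. So $f(h,0)=\sum_j{h\brace j}2^j$.

For the lower bound take variables $v_P,u_P$ for all nonempty $P\subseteq[h]$, and put $C_i:=\{\bar v_P,u_P:i\in P\}$. Given a partition of $[h]$ into red and blue blocks, make $\bar v_P$ true for the red blocks and $u_P$ true for the blue ones. Make all other literals of the formula false. Then each $C_i$ has exactly one true literal.

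Consider a row of models containing this assignment, and view its fixed entries as bubbles of size one. Each $C_i$ contains a bubble, since otherwise one could falsify $C_i$ and still satisfy all bubbles. Any such bubble contains the true literal of $C_i$. As in (4), the row therefore determines the partition, and the signs of the bubbles determine the colours. ∎

## 4. The number of rows in terms of $h$ and $w$

We return to Horn formulae. The extremal formulae of Theorem 1 have exponentially many variables. With $w$ variables there are at most
$$w_s:=\min\Big\{w,\binom hs\Big\}$$
types of size $s$. Put $g(x):=\sum_{s=1}^hw_sx^s$, and define $z>0$ and $\Lambda(h,w)$ by

$$\sum_{s=1}^h s\,w_sz^s=h,\qquad \Lambda(h,w):=\frac{e^{g(z)}}{(ez)^h}.\tag{5}$$

> **Theorem 3:** If $h\to\infty$ and $w/h\to\infty$, then
> $$\rho(h,w)=e^{o(h)}\,\Lambda(h,w).$$
> The lower bound holds already for negative clauses, and even if the rows may overlap.

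No upper restriction on $w$ is needed. Until the end of Section 6 we assume the hypotheses of Theorem 3, and asymptotic estimates are meant for large $h$. Write $\mu_s:=w_sz^s$. Thus $\sum s\mu_s=h$ and $g(z)=\sum\mu_s\le h$.

Before proving Theorem 3 we evaluate it. For $s\ge2$ put $c_s:=s-\frac1{s-1}$, so that $c_2=1$, $c_3=\frac52$ and $c_4=\frac{11}3$.

> **Theorem 4:** Fix $s\ge2$ and let $h\to\infty$. If $w/h^{c_s}\to\infty$ and $w/h^{c_{s+1}}\to0$, then
> $$\rho(h,w)=\Big((1+o(1))\,\frac{s\,w_s}{e^{s-1}h}\Big)^{h/s}.$$
> In particular $\rho(h,w)=\big((2+o(1))\frac w{eh}\big)^{h/2}$ if $w/h\to\infty$ and $w\le\binom h2$.

*Proof, given Theorem 3.* By (5) we have $z\le\zeta:=(h/(sw_s))^{1/s}$. Since $w_s/h^{c_s}\to\infty$, we get $\zeta\to0$ and $h\zeta=o(h^{1/(s-1)})$. Hence $\mu_j\le(h\zeta)^j=o(h)$ for $j<s$. Furthermore
$$\sum_{j>s}j\mu_j=O(w\zeta^{s+1})=O(h\,w\zeta/w_s)=o(h).$$
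The last step is clear if $w_s=w$. If $w_s=\binom hs$, it follows from $\zeta/w_s=O(h^{-c_{s+1}})$. So (5) yields $s\mu_s\sim h$, whence $z\sim\zeta$ and $g(z)\sim h/s$. Therefore $\Lambda(h,w)^{1/h}\sim e^{1/s-1}/\zeta$. ∎

For $w=\lfloor h^c\rfloor$ with fixed $c>1$ it follows that $\rho(h,w)=h^{(\theta(c)+o(1))h}$, where
$$\theta(c)=\frac{\min\{c,s\}-1}{s}\qquad(c_s\le c\le c_{s+1}).$$
The endpoints are covered because $\theta$ is continuous and $\rho$ is monotone in $w$. As Table 2 shows, $\theta$ is alternately increasing and constant. For instance, raising $w$ from $\binom h2$ to $h^{2.49}$ changes the worst case only by a factor $e^{o(h)}$.

| $c$ | $1$ to $2$ | $2$ to $5/2$ | $5/2$ to $3$ | $3$ to $11/3$ | $11/3$ to $4$ |
|:-:|:-:|:-:|:-:|:-:|:-:|
| $\theta(c)$ | $(c-1)/2$ | $1/2$ | $(c-1)/3$ | $2/3$ | $(c-1)/4$ |

Table 2

Both halves of the proof of Theorem 3 use two estimates for $z$. Put $L:=\lceil\ln h\rceil$. Let $\sigma$ be the least $s\ge1$ with $\binom hs\ge w$, and put $\sigma:=\infty$ if there is none. Since $w>h$, we have $\sigma\ge2$.

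**(6)** *We have $z\ge1/h$ and $z\to0$. If $\sigma\ge3$, then $z\le(h-1)^{-1/2}$.*

Indeed, (5) gives $h\le hz(1+z)^{h-1}$, and the right side is less than $e$ if $z<1/h$. The other claims follow from $2w_2z^2\le h$.

**(7)** *If $\sigma>L$, then $\mu_s\le(hz)^s/s!\le2^{-s}$ for all $s\ge15L$.*

Here $(hz/L)^L\le\binom hLz^L=\mu_L\le h\le e^L$. So $hz\le eL$, and $(hz)^s/s!\le(e^2L/s)^s\le2^{-s}$.

## 5. Proof of Theorem 3: the lower bound

By (4) with $J=\emptyset$, it suffices to find a family $\mathcal T$ of at most $w$ sets that contains $e^{-o(h)}\Lambda(h,w)$ partitions of $[h]$. We shall count partitions with about $\mu_s$ blocks of size $s$.

Put $\eta:=\max\{\sqrt z,\,h/w\}$, so that $\eta\to0$. Let $T$ be the largest integer $s\le15L$ with $\binom h{s-1}\le\eta w$. Then $T\ge2$, and $w_s=\binom hs$ for $s<T$. We claim that

$$\sum_{s>T}s\mu_s=O(h\sqrt z).\tag{8}$$

If $T=15L$, then $\sigma>L$. The sum is then bounded by (7), while $h\sqrt z\ge\sqrt h$ by (6). If $T<15L$, then $w_T\ge\eta w$. For $j\ge1$ this gives
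$$(T+j)\mu_{T+j}\le(1+j)\,T\mu_T\,z^j/\eta\le(1+j)\,h\,z^{j-1/2},$$
and (8) follows by summation.

Put $m_s:=\lfloor\mu_s\rfloor$ for $2\le s\le T$, and $m_1:=h-\sum_{s=2}^Tsm_s$. Since $\mu_1=hz$, we obtain from (5), (6) and (8) that
$$0\le m_1\le hz+T^2+O(h\sqrt z)=O(h\sqrt z).$$

Let $\mathcal T$ consist of all nonempty subsets of $[h]$ of size less than $T$, together with a uniformly random family of $D:=\lfloor(1-2\eta)w_T\rfloor$ sets of size $T$. There are at most $2\binom h{T-1}\le2\eta w$ sets of the first kind. So $|\mathcal T|\le w$.

There are $h!/\prod_{s\le T}(s!^{m_s}m_s!)$ partitions with $m_s$ blocks of size $s$ for each $s\le T$. Each lies in $\mathcal T$ with probability at least
$$\Big((D-h)\Big/\binom hT\Big)^{m_T}=e^{-o(h)}\prod_{s\le T}\Big(w_s\Big/\binom hs\Big)^{m_s}.$$
Here we used $m_T\le h$ and $D-h\sim w_T$, the latter because $w_T/h\ge w_2/h\to\infty$. Now $s!\binom hs\le h^s$ and $h!\ge(h/e)^h$. So the expected number of partitions in $\mathcal T$ is at least
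$$e^{-o(h)}\,e^{-h}\prod_{s\le T}\frac{w_s^{m_s}}{m_s!}=\frac{e^{-o(h)}}{(ez)^h}\prod_{s\le T}\frac{\mu_s^{m_s}}{m_s!}.$$

In the last product, the factor for $s=1$ is at least $z^{m_1}$. This is $e^{-o(h)}$ because $\sqrt z\,\ln(1/z)\to0$.

For $s\ge2$, consider the Poisson distribution with mean $\mu_s\le h$. It has at least half its mass on $\{0,\dots,2h\}$, and $m_s$ is a most likely value. Hence $\mu_s^{m_s}/m_s!\ge e^{\mu_s}/(4h+2)$.

Finally $(4h+2)^T=e^{o(h)}$, and $\sum_{s=2}^T\mu_s=g(z)-o(h)$ by (8). The expected number is thus at least $e^{-o(h)}\Lambda(h,w)$, and some $\mathcal T$ does as well. ∎

## 6. Proof of Theorem 3: the upper bound

By (3) we have to count partitions whose blocks lie inside types. We first do this for small types, and then remove the large types by branching.

### 6.1 Partitions into the faces of a complex

The next inequality is a variant of the random-order method of Radhakrishnan [R]; see Section 9.2. For an integer $K\ge1$ put $\kappa:=K/(K!)^{1/K}$. Then $\kappa<e$, and $\kappa\to e$ as $K\to\infty$.

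**(9)** *Let $\mathcal N$ be a family of nonempty subsets of an $m$-set, each of size at most $S$, that is closed under taking nonempty subsets. For every $x>0$, the number of partitions of the $m$-set into members of $\mathcal N$ is at most*
$$(\kappa x)^{-m}e^G,\qquad\text{where}\quad G:=(1+Kx)^{S^2}\sum_{Q\in\mathcal N}x^{|Q|}.$$

*Proof.* Put $\lambda(Q,k):=\frac1K(Kx/k)^{|Q|}$. We pick members of $\mathcal N$ at random in rounds $k=K,K-1,\dots,1$. A member is *available* in a round if it is disjoint from all members picked in earlier rounds. In round $k$, each available $Q$ is picked independently with probability $\lambda(Q,k)/(1+\lambda(Q,k))$.

Let $\pi\subseteq\mathcal N$ be a partition and let $f:\pi\to[K]$ be a map. Let $E(\pi,f)$ be the event that, for all $k$, round $k$ picks exactly the blocks $P$ with $f(P)=k$. These events are pairwise disjoint. On $E(\pi,f)$, a set $Q$ is available in round $k$ if and only if $f(P)\le k$ for all blocks $P$ that meet $Q$. Since $1+\lambda\le e^\lambda$,
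$$\ln\Pr E(\pi,f)\ \ge\ \sum_{P\in\pi}\ln\lambda(P,f(P))\ -\ \sum_{k=1}^K\ \sum_{Q\text{ available in round }k}\lambda(Q,k).$$

Fix $\pi$ and average over the $K^{|\pi|}$ maps $f$. The first sum has average $m\ln(\kappa x)-|\pi|\ln K$. A set $Q$ that meets $q$ blocks is available in round $k$ for a fraction $(k/K)^q$ of the maps. So its average contribution to the double sum is
$$\frac1K\sum_{k=1}^Kx^{|Q|}(K/k)^{|Q|-q}\ \le\ x^q(Kx)^{|Q|-q}.$$

For each $Q$ choose $Q'\subseteq Q$ with one point in each of these $q$ blocks. Then $Q'\in\mathcal N$. The set $Q\setminus Q'$ lies in the union of the blocks that meet $Q'$, and this union has at most $S^2$ points. Hence all $Q$ with the same $Q'$ together contribute at most $x^{|Q'|}(1+Kx)^{S^2}$. The double sum thus has average at most $G$.

The inequality of the arithmetic and geometric means now gives $\sum_f\Pr E(\pi,f)\ge(\kappa x)^me^{-G}$. Summed over all $\pi$, the left sides give at most 1. ∎

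### 6.2 Branching on frequent variables

Fix a threshold $S$. While some variable $v$ lies in more than $S$ premises, branch on its value.

- For $v=1$, delete $v$ from all premises and conclusions.
- For $v=0$, delete the constraints with $v$ in the premise. Replace each remaining implication $A\to B$ with $v\in B$ by $A^*$.

Tables of the formulae at the leaves of this branching combine to a table of $\varphi$. Two leaves disagree on some fixed variable, and each zero deletes at least $S+1$ constraints. Therefore:

**(10)** *A leaf is determined by the set $Z$ of variables fixed to 0. Its formula has $h'\le h-(S+1)|Z|$ constraints, and all its types have size at most $S$.*

Carry out any run at each leaf. The nonempty subsets of the types at that leaf form a family as in (9). It has at most
$$\nu_s:=\min\Big\{\binom hs,\ w\binom Ss\Big\}$$
members of size $s$. Let $0<x\le1/e$ and put $G_0:=(1+Kx)^{S^2}\sum_{s=1}^S\nu_sx^s$. For each set $I$ of indices, apply (9) to the members disjoint from $I$. By (3) and (10), the number of final rows at the leaf is at most
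$$\sum_I(\kappa x)^{|I|-h'}e^{G_0}\ \le\ (1+\kappa x)^h\,(\kappa x)^{(S+1)|Z|-h}\,e^{G_0}.$$
Summing over all $Z\subseteq W$ and using $\kappa<e$, we arrive at

$$\ln\rho(h,w)\ \le\ -h\ln(\kappa x)+exh+w(ex)^{S+1}+G_0.\tag{11}$$

Now fix $K$ and $\varepsilon>0$, and put $x:=z/(1+\varepsilon)$. Then $exh=o(h)$. For finite $\sigma$ we have $wz^\sigma=\mu_\sigma\le h$.

**Case 1:** $\sigma\le L/4$. Take $S:=\sigma$. Then $\nu_s=w_s$ for $s\le S$. By (6) we have $e^\sigma z\to0$, whether $\sigma=2$ or $\sigma\ge3$. Hence $S^2x\to0$, and
$$w(ex)^{S+1}\le h\,e^{\sigma+1}z=o(h).$$

**Case 2:** $L/4<\sigma\le15L$. Take $S:=\sigma+40$. By (6) we have $z\le(h-1)^{-1/2}$. Hence $S^2x\to0$, and
$$w(ex)^{S+1}\le h\,e^{15L+41}z^{41}=o(h).$$
For $s<\sigma$ we have $\nu_s=w_s$. For $\sigma\le s\le S$ we have $w_s=w$ and $\nu_s\le S^{40}w\le(1+\varepsilon)^sw_s$.

In both cases $G_0\le(1+o(1))g(z)=g(z)+o(h)$. So (11) becomes
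$$\ln\rho(h,w)\le\ln\Lambda(h,w)+h\ln\frac{e(1+\varepsilon)}\kappa+o(h).$$
Since $K$ and $\varepsilon$ are arbitrary, this is the desired bound.

**Case 3:** $\sigma>15L$. Here no branching is needed. Put $u:=hz$. The generating function $\sum_j\mathrm{Bell}(j)u^j/j!=\exp(e^u-1)$ and Theorem 1 give
$$\rho(h,w)\le\mathrm{Bell}(h+1)\le(h+1)\,\mathrm{Bell}(h)\le(h+1)!\;u^{-h}\exp(e^u-1).$$
For $1\le s\le15L$ we have $u^s/s!=(1+O(L^2/h))\mu_s$. By (7) the later terms of the exponential series add up to at most 1. Thus $e^u-1\le g(z)+o(h)$. Stirling's formula gives $(h+1)!\,u^{-h}=e^{o(h)}(ez)^{-h}$, and Theorem 3 is proved. ∎

### 6.3 Doing without the wildcard

The same branching shows how much the wildcard saves.

> **Theorem 5:** Let $h\to\infty$ and $w/h\to\infty$. If only $\{0,1,2\}$-rows are allowed, the worst Horn $h$-formula on $w$ variables needs $((1+o(1))\,w/h)^h$ rows.

*Proof.* Take $h$ disjoint negative clauses of size $\lfloor w/h\rfloor$. They have $\lfloor w/h\rfloor^h$ maximal models, and a $\{0,1,2\}$-row of models contains at most one of these.

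For the upper bound, branch with $S=1$. At each leaf the premises are pairwise disjoint. Sort the models by the position of the first zero, if any, in each premise. Every nonempty class is a $\{0,1,2\}$-row. Put $x:=h/(w+h)$. Since $y\le e^{xy}/(ex)$ for all $y$, the number of classes is at most
$$\prod_i(|A_i|+1)\le(ex)^{-h'}e^{x(w+h)}=(ex)^{-h'}e^h.$$
By (10) and $ex\le1$, the total over all leaves is at most
$$x^{-h}\big(1+(ex)^2\big)^w=(1+w/h)^h\,e^{O(h^2/w)}.\qquad∎$$

By Theorem 4, for $w/h\to\infty$ and $w\le\binom h2$ the wildcard roughly takes the square root of the worst-case number of rows.

## 7. The algorithm without prior branching

Omitting the branching of Section 6.2 can cost a factor exponential in $h$, but not more.

> **Theorem 6:** (a) Let $w\ge h$. Every run on a Horn $h$-formula with $w$ variables has $R\le e^h(1+z)^h\Lambda(h,w)$. If $h\to\infty$ and $w/h\to\infty$, then consequently
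> $$R\le e^{h+o(h)}\rho(h,w)=\rho(h,w)^{1+o(1)}.$$
>
> (b) Let $h\to\infty$ through multiples of 4, and let $w=dh/2$ with integers $d\to\infty$, $d=o(h)$. For large $h$, some run on some set of $h$ negative clauses with $w$ variables has $R\ge1.1^h\rho(h,w)$.

*Proof.* (a) Call a block *small* if its size is less than $\sigma$, and *large* otherwise. For each final row choose a set $Z$ that consists of one variable from the bubble of each large block. We claim that $I$, the small blocks and $Z$ determine the final row.

Suppose that its path is known up to a row on which $C_i$ is imposed. If $i$ lies in $I$ or in a small block, the next son is determined as in (3). Otherwise the path takes a son $r_j$ with $j\ge1$, and $a_j$ contains the final bubble of a large block. So $a_j$ meets $Z$. The sets $a_1,\dots,a_{j-1}$ do not meet $Z$, because by (2) their variables are fixed to 1 from now on. This determines $j$.

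These data satisfy $|I|+\sum_{P\text{ small}}|P|+\sigma|Z|\le h$. Moreover $z\le1$ by (5), since $w_1=h$. Therefore
$$R\ \le\ z^{-h}(1+z)^h\prod_{1\le s\le\min\{\sigma,h\}}(1+z^s)^{w_s}\ \le\ z^{-h}(1+z)^he^{g(z)}.$$
Here the factor for $s=\sigma$ accounts for $Z$. If $\sigma=\infty$, there are no large blocks and $Z$ is omitted. This is the first claim. The second follows from Theorem 3, because $z\to0$ and $\Lambda(h,w)^{1/h}\ge1/(ez)\to\infty$.

(b) Put $m:=h/2$. Let $A_1,\dots,A_m$ be disjoint $d$-sets whose union is $W$. The remaining premises $A_{m+1},\dots,A_{2m}$ are filled at random. A variable of $A_j$ joins one of them if $j\le m/2$, and two of them if $j>m/2$. All choices are uniform and independent.

Impose the clauses in their natural order, and list the bubbles from the oldest to the youngest. After $m$ steps there is one row, with the bubbles $A_1,\dots,A_m$. Given a bijection $\alpha:[m]\to\{m+1,\dots,2m\}$, try to take the son $r_j$ when $C_{\alpha(j)}$ is imposed. By (2) this leads to a final row if and only if
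$$(A_j\cap A_{\alpha(j)})\setminus\bigcup_{k>j}A_{\alpha(k)}\ne\emptyset\qquad\text{for all }j\in[m].$$

A given variable of $A_j$ lies in this set with probability $q_j=1/m$ for $j\le m/2$, and $q_j=(j-1)/\binom m2$ for $j>m/2$. Since $dq_j\le2d/m\to0$, the set is nonempty with probability $(1-o(1))dq_j$, uniformly in $j$. These $m$ events are independent. So the expected value of $R$ is at least
$$m!\,\Big((1-o(1))\frac dm\Big)^m\prod_{j>m/2}\frac{2(j-1)}{m-1}\ =\ \Big((1+o(1))\,\frac de\cdot\frac2{\sqrt e}\Big)^m,$$
where we used $\int_{1/2}^1\ln(2y)\,dy=\ln2-\frac12$. By Theorem 4 we have $\rho(h,w)=((1+o(1))d/e)^m$. The claim follows from $2/\sqrt e>1.1^2$. ∎

## 8. The number of rows in terms of $w$

Finally we drop the bound on $h$. Put $\beta_w:=\binom w{\lfloor w/2\rfloor}$, which is of order $2^w/\sqrt w$.

> **Theorem 7:** Every Horn formula on $w$ variables has a table of at most $(1+O(w^{-1/2}))\beta_w$ many $\{0,1,2\}$-rows. For negative clauses $\beta_w$ such rows suffice. Some set of negative clauses needs at least $\beta_w/2$ disjoint rows, even with the wildcard $n$.

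*Proof.* The family $\mathcal F$ of models is closed under intersection. Hence:

**(12)** *For a non-model $Y$ there is at most one $y$ with $Y\cup\{y\}\in\mathcal F$. For negative clauses there is none.*

We may assume $\mathcal F\ne2^W$. Order $W$ uniformly at random. A *cylinder* is a $\{0,1,2\}$-row whose fixed variables form an initial segment of $W$. Any two cylinders are nested or disjoint, so the maximal cylinders inside $\mathcal F$ form a table. We bound its expected length.

Let $c$ be such a cylinder and $x$ its last fixed variable. Flipping $x$ gives a cylinder $c'\not\subseteq\mathcal F$. Let $M$ be the largest member of $c'$. Every other member of $c'$ is an intersection of members of size $|M|-1$. So there is a non-model $Y\in c'$ with $|M\setminus Y|\le1$. Choose $Y=M$ if possible. The pair $(Y,x)$ determines $c$.

**Case 1:** $x\notin Y$. Then $Y\cup\{x\}$ lies in $c$, so $Y$ determines $x$ by (12). Moreover $x$ is one of the last two elements of $W\setminus Y$. For a given $k$-set $Y$ this has probability at most $2/(w-k)$.

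**Case 2:** $x\in Y$ and $M\setminus Y=\{y\}$. Then $M$ is a model, so $Y$ determines $y$. Moreover $x,y$ are, in this order, the last two elements of $(W\setminus Y)\cup\{x\}$. For a given $k$-set $Y$, the expected number of such $x$ is at most $k/((w-k)(w-k+1))$.

Both weights are $O(1/w)$ for $k\le3w/4$. For larger $k$ they are $O(w)$, but those sets form an exponentially small fraction of $2^W$. So the two cases contribute $O(2^w/w)$. For negative clauses they do not occur.

**Case 3:** $x\in Y=M$. Then $X:=Y\setminus\{x\}$ is a model, and $x$ is the last element of $W\setminus X$.

Among the pairs $(X,x)$ with $|X|=k$ and $x\notin X$, let $d_k$ count those where $X$ is a model and $X\cup\{x\}$ is not. Let $u_k$ count those where the reverse holds. If $\delta_k$ is the fraction of $k$-sets that are models, then
$$d_k-u_k=(w-k)\binom wk(\delta_k-\delta_{k+1}).$$
The expected contribution of Case 3 is therefore at most
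$$\sum_{k<w}\frac{d_k}{w-k}=\sum_{k<w}\binom wk(\delta_k-\delta_{k+1})+\sum_{k<w}\frac{u_k}{w-k}.$$
The first sum on the right is at most $\sum_{k\le w}\delta_k\big(\binom wk-\binom w{k-1}\big)\le\beta_w$. By (12) we have $u_k\le\binom wk$. So the second sum is $O(2^w/w)$, and it vanishes for negative clauses. This proves the upper bounds.

For the lower bound put $\chi(\mathcal F):=\sum_{X\in\mathcal F}(-1)^{|X|}$. For a row this sum is a product, to which $U$ and each bubble contribute $\pm1$, and each other variable contributes 0. Hence every table of $\mathcal F$ has at least $|\chi(\mathcal F)|$ rows. The sets of size at most $\lfloor w/2\rfloor$ are the models of a set of negative clauses, and they have $|\chi|=\binom{w-1}{\lfloor w/2\rfloor}\ge\beta_w/2$. ∎

Since $\chi$ is multiplicative, $\lfloor w/(2k)\rfloor$ disjoint copies of the last example, each on $2k$ variables, need at least $\binom{2k-1}k^{\lfloor w/(2k)\rfloor}$ rows. For fixed $k$ they have $O(w)$ clauses. It follows that $\rho(h,w)=(2-o(1))^w$ whenever $w\to\infty$ and $h/w\to\infty$.

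## 9. Positioning the results

### 9.1 Rows and disjoint normal forms

The rows and the splitting rule (2) are taken from [W1]. Related sums of disjoint products, including products with negated subproducts, were used earlier in network reliability [A], [H]. We know of no sharp worst-case bound of the present kind there, or in [W1] to [W4].

Two observations of Wild come closest to our arguments. The proof of [W1, Theorem 4] notes that an imposition adds at most one bubble, and (3) refines this. In [W4, Section 3] variables are grouped by type. It is shown there that, if all types differ, the wildcard "exactly one 1" cannot compress the exact hitting sets. Statement (4) uses such sets as witnesses against rows that may contain arbitrary models. Bell numbers also occur in [W2], in another role: there are $\mathrm{Bell}(w+2)-\mathrm{Bell}(w+1)$ different rows of length $w$.

Extremal questions of this sort are familiar for ordinary normal forms. See [SST] for the number of prime implicants of a DNF with a given number of terms, and [MRW] for the growth in converting a CNF to a DNF.

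The tools in Section 8 are standard, and its upper bound for negative clauses may be folklore. The averaging follows Lubell's proof of Sperner's theorem [Lb], and the alternating sum is that of Rivest and Vuillemin [RV]. Statement (12) is used for union-closed families in [K].

### 9.2 Counting perfect matchings

Partitions into members of a family are the perfect matchings of a hypergraph. For $s=2$, the expression in Theorem 4 agrees with the Brégman–Kahn–Lovász bound for graphs [AF]. For fixed $s$ it agrees with Luria's bound [Lu, Theorem 3.1] for regular $s$-uniform hypergraphs with small codegrees. Luria's proof goes back to the entropy argument in [R]. A recent entropy bound in [CS, Section 3] allows mixed block sizes and exposes the blocks in random order.

Our inequality (9) owes the random exposure to this line of work. In place of a codegree condition it uses closure under subsets, which lets us treat block sizes that grow with $h$.

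### 9.3 What remains open

Theorem 3 and Section 8 determine $\ln\rho(h,w)$ asymptotically when $h,w\to\infty$ and $w/h$ tends to infinity or to zero. We do not know its growth rate when $w/h$ is constant. We also have not closed the factor 2 in Theorem 7. Finally, our optimality statements concern the worst case: they do not say that a run is close to a shortest table for each individual formula.
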